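# The Minimax Regret of Exponential Family Reinforcement Learning via Contrastive Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of episodic reinforcement learning (RL) with exponential family transitions, separately for each family. With $d$ unknown parameters, $K$ episodes and values in $[0,1]$, it is $\tilde\Theta(\min\{K,\ d\sqrt K+\Gamma d^2\})$. Here $\Gamma$ is the largest factor by which Fisher information underestimates squared Hellinger distance within the family. The upper bound holds for every horizon and state space. The lower bound holds for every nondegenerate family once the horizon and dimension exceed explicit thresholds. The index $\Gamma$ is at most an absolute constant for all log-concave families, however ill conditioned. The rate is attained by an algorithm, CDRL, that draws samples from its current model and never evaluates a partition function. In each episode it solves one ridge regression problem and plans in one known MDP.

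## 1 Introduction

Exponential families are a standard way to describe a nonlinear system with finitely many unknown parameters. Chowdhury et al. [1] brought them to RL through Markov decision processes (MDPs) of the form
$$\mathbb P_{\theta_0}(ds'\mid s,a)\ \propto\ q(ds')\exp\big(\langle\psi(s'),\Phi(s,a)\theta_0\rangle\big),\tag{1}$$
in which only $\theta_0\in\mathbb R^d$ is unknown. They estimate $\theta_0$ by maximum likelihood (MLE), which requires the partition function. Li et al. [2] avoid the partition function by score matching, at the price of a Euclidean state space and differentiable features. Both algorithms optimize jointly over policies and models.

These guarantees, and the later one in [3], grow polynomially with constants that measure the conditioning of the family. The constants blow up in ordinary examples, such as a Gaussian system whose noise level varies widely between states. The upper bounds do not tell us when this blow-up reflects real difficulty. This leaves a basic question:

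> *For which exponential families is sample-efficient RL possible, and what does it cost?*

We show that one number attached to the family, its *nonlinearity index* $\Gamma$, answers this question. Our contributions are the following.

- **Estimation without regularity conditions (Theorem 1).** We pair each observed transition with a simulated one and run ridge regression on the clipped difference. This gives ellipsoidal confidence sets of radius $\tilde O(\sqrt d)$ for every exponential family.
- **Upper bound (Theorem 2).** CDRL has regret $\tilde O(d\sqrt K+\Gamma d^2)$. The horizon and the scale of the features enter only through logarithms. The result covers arbitrary state spaces and kernel exponential families, two extensions left open in [2].
- **A matching lower bound for each family (Theorem 3).** Every family with a large index contains an MDP that takes $\tilde\Omega(\Gamma d^2)$ episodes to learn. Hence the known hardness of logistic models is one case of a general obstruction, and the upper bound shows that there is no other.

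Section 5 compares these results with [1, 2, 3]. Appendix A discusses other work and the origins of our techniques.

**Notation.** We write $\|x\|_M^2=x^\top Mx$ and $[n]=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. We make the usual assumption that the maximizing policies below exist and are measurable, and we take them to be deterministic.

## 2 Problem statement

The MDP has a measurable state space $\mathcal S$, an action set $\mathcal A$ and horizon $H$. We write $x=(h,s,a)$ for a step, state and action. The reward $r(x)\ge0$ is known. Let $V_h^\pi(s)$ be the expected reward that policy $\pi$ collects from state $s$ at step $h$ onward. We normalize so that
$$V^\pi_h(s)\le1\qquad\text{for all }\pi,h,s.$$
Per-step rewards in $[0,1]$, as in [1, 2], satisfy this after division by $H$.

In episode $k$ an adversary reveals $s_1^k$, and the learner runs a policy $\pi^k$. With $T=KH$, the regret is
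$$\mathcal R(K)=\sum_{k=1}^K\big(V_1^{\pi^\star}(s_1^k)-V_1^{\pi^k}(s_1^k)\big).$$

### 2.1 Exponential family transitions

A *family* is a triple $(q,\psi,\Omega)$. Here $q$ is a $\sigma$-finite measure on $\mathcal S$ and $\psi:\mathcal S\to\mathbb R^{d_\psi}$. The set $\Omega$ is convex and lies in the interior of the domain of $Z(\eta)=\log\int e^{\langle\eta,\psi\rangle}dq$. The distribution $P_\eta$ has $q$-density $p_\eta=e^{\langle\eta,\psi\rangle-Z(\eta)}$. We assume the family contains more than one distribution.

**Definition 1 (Instance).** An *instance* over the family consists of an action set, rewards, a compact convex subset $\Theta$ of the unit ball of $\mathbb R^d$, and matrices $\Phi(x)\in\mathbb R^{d_\psi\times d}$ with $\Phi(x)\Theta\subseteq\Omega$. All of these are known. The model with parameter $\theta$ is $\mathbb P_\theta(\cdot\mid x)=P_{\Phi(x)\theta}$, and the true parameter is $\theta_0\in\Theta$. The instance has *scale* $\Lambda\ge1$ if
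$$\mathrm{Cov}_{y\sim\mathbb P_\theta(\cdot\mid x)}\big[\Phi(x)^\top\psi(y)\big]\preceq\Lambda I\qquad\text{for all }x\text{ and all }\theta\in\Theta.$$

This is the parameterization of [1]. The bilinear model $\eta=W\phi(s,a)$ of [2] is the case in which $\theta$ is a rescaling of $\mathrm{vec}(W)$.

### 2.2 The nonlinearity index

Define the Fisher seminorm and the squared Hellinger distance by
$$\|\Delta\|_\eta^2=\mathrm{Var}_{P_\eta}\langle\Delta,\psi\rangle,\qquad D^2(\eta,\eta')=\int\big(\sqrt{p_\eta}-\sqrt{p_{\eta'}}\big)^2dq.$$

**Definition 2 (Nonlinearity index).**
$$\Gamma(\eta,\eta')=\frac{4D^2(\eta,\eta')}{\|\eta'-\eta\|_\eta^2},\qquad \Gamma=\sup\big\{\Gamma(\eta,\eta'):\ \eta,\eta'\in\Omega,\ P_\eta\ne P_{\eta'}\big\}.$$

The ratio tends to $1$ as $\eta'$ approaches $\eta$ along a segment, so $\Gamma\ge1$. It is large when a direction that looks unimportant locally matters further away. The index does not depend on the features $\Phi$ or on the rewards.

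**Proposition 1.**

1. If $\alpha I\preceq\mathrm{Cov}_{P_\eta}[\psi]\preceq\kappa I$ on $\Omega$, then $\Gamma\le\kappa/\alpha$.
2. If $\psi(y)$ has a log-concave law under some $P_\eta$, then $\Gamma\le C$.
3. For Gaussians with unknown mean and covariance, where $\psi(y)=(y,yy^\top)$, we have $\Gamma\le C$.
4. If $|\langle\eta'-\eta,\psi(y)-\psi(y')\rangle|\le R$ for all $\eta,\eta'\in\Omega$ and $y,y'\in\mathcal S$, then $\Gamma\le e^R$.
5. The Bernoulli family with logits in $[-B,B]$, $B\ge1$, has $\Gamma\ge ce^B/B^2$.

The proof is in Appendix B. Items 2 and 3 hold in every dimension and for every $\Omega$, so the condition number may be arbitrarily large. Item 4 covers softmax transitions and does not involve the number of states.

## 3 Model estimation via contrastive divergence

### 3.1 Background and the estimator

Contrastive divergence [12] compares an observation with a sample from the current model. Let $\hat\theta$ be the current estimate. At a visited $x$, let $y$ be the observed next state, and draw $y'\sim\mathbb P_{\hat\theta}(\cdot\mid x)$ independently. The *contrast* is
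$$z=z_x(y,y')=\Phi(x)^\top\big(\psi(y)-\psi(y')\big).$$

**Lemma 1.** Conditionally on the unordered pair $\{z,-z\}=\{\bar z,-\bar z\}$, we have $z=\sigma\bar z$, where $\sigma\in\{\pm1\}$ has mean $\tanh\big(\langle\theta_0-\hat\theta,\bar z\rangle/2\big)$.

*Proof.* Exchanging $y$ and $y'$ negates $z$ and multiplies their joint density by $e^{-\langle\theta_0-\hat\theta,z\rangle}$. The odds of $\bar z$ against $-\bar z$ are therefore $e^{\langle\theta_0-\hat\theta,\bar z\rangle}$. $\square$

The base measure and the partition function cancel. Moreover, any rescaling of $z$ that depends only on $\{z,-z\}$ leaves the law of the sign intact. We can therefore clip contrasts without any tail assumption.

Fix $\beta\ge32$, $M_1=I$ and $\hat\theta_1\in\Theta$. In episode $k$ define
$$|z|_k=\sqrt\beta\,\|z\|_{M_k^{-1}}.$$
Let $z_1,\dots,z_H$ be the contrasts of the episode, formed with $\hat\theta_k$. We define clipped contrasts $g_h$ and partial sums $S_h=g_1+\dots+g_h$ recursively, with $S_0=0$. Call step $h$ *active* if
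$$|S_{h-1}|_k<1\quad\text{and}\quad\sum_{j<h}|g_j|_k^2<1.$$
Set $g_h=z_h/\max\{1,|z_h|_k\}$ at active steps and $g_h=0$ otherwise. At the end of the episode, update
$$
\begin{aligned}
M_{k+1}&=M_k+\tfrac14\sum_{h}g_hg_h^\top,\\
\hat\theta_{k+1}&=\arg\min_{\theta\in\Theta}\ \|\theta-\hat\theta_k\|_{M_k}^2+\tfrac14\sum_{h}\big(\langle g_h,\theta-\hat\theta_k\rangle-4\big)^2 .
\end{aligned}\tag{2}
$$
Equivalently, $\hat\theta_{k+1}$ is the projection of $\hat\theta_k+M_{k+1}^{-1}S_H$ onto $\Theta$ in the $M_{k+1}$ norm.

### 3.2 Concentration guarantee

**Theorem 1.** Let $\delta\in(0,1)$, $\gamma\ge\max\{1,\log(1/\delta)\}$ and $\beta=32\gamma$. For every family, every instance and every adaptive choice of initial states and policies, with probability at least $1-\delta$,
$$\|\hat\theta_k-\theta_0\|_{M_k}^2\le\beta\qquad\text{for all }k\text{ with }\log\det M_k\le\gamma.$$
For the choice
$$\gamma=d\log(1+2\Lambda^2T/\delta),\tag{3}$$
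we have $\log\det M_{K+1}\le\gamma$ with probability at least $1-\delta$.

The proof is in Appendix C. The index $\Gamma$ plays no role here. It enters only when we convert parameter error into value error.

## 4 Algorithm and main results

### 4.1 Algorithm specification

We measure uncertainty at $x$ by the spread of two simulated next states:
$$b_k(x)=\mathbb E_{y',y''\sim\mathbb P_{\hat\theta_k}(\cdot\mid x)}\min\big\{1,|z_x(y',y'')|_k^2\big\}.$$
For an integer $\lambda\ge1$, let $p_k(x)=1-(1-b_k(x))^\lambda$. Define a known MDP $\widetilde{\mathcal M}_k$ as follows. At $x$, with probability $p_k(x)$, the episode ends with an *exit* that pays $2$. Otherwise the agent receives $r(x)$ and moves according to $\mathbb P_{\hat\theta_k}$.

> **Algorithm 1: Contrastive Divergence for RL (CDRL)**
>
> **Input:** $\beta$ and $\lambda$. **Initialize:** $M_1=I$ and any $\hat\theta_1\in\Theta$.
>
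> For $k=1,\dots,K$:
> 1. **Planning.** Observe $s_1^k$. Let $\pi^k$ be optimal from $s_1^k$ in $\widetilde{\mathcal M}_k$.
> 2. **Execution.** Run $\pi^k$ for $H$ steps in the real environment.
> 3. **Estimation.** Simulate one next state per step from $\mathbb P_{\hat\theta_k}$, and apply (2).

### 4.2 Computational complexity

Estimation takes $H$ model samples, $O(Hd^2+d^3)$ further arithmetic operations once the contrasts are formed, and one convex projection per episode. It needs no derivative of $q$ or $\psi$. We assume an exact sampler for the model. This is elementary for Gaussian and finite softmax transitions, but it can be expensive for general energy-based models.

We also assume an oracle for planning in $\widetilde{\mathcal M}_k$. This MDP can be simulated: draw $\lambda$ independent pairs $(y',y'')$, let each succeed with probability $\min\{1,|z_x(y',y'')|_k^2\}$, and exit if any succeeds. There is no search over models, although the planner must handle the exit bonus as well as the reward. A planner with additive error $\varepsilon'$ adds $K\varepsilon'$ to the regret.

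### 4.3 Regret guarantees

Let $\bar\Gamma=C_0\Gamma\log^2(2\Gamma)$, where $C_0$ is the absolute constant from Lemma 3. Any upper bound on $\Gamma$ may be used in its place.

**Theorem 2 (Upper bound).** Suppose $\Gamma<\infty$. Take $\gamma$ from (3), and set
$$\beta=32\gamma,\qquad \epsilon=\min\{1/8,\gamma/\sqrt K\},\qquad \lambda=\lceil2/\epsilon+16\bar\Gamma\rceil.$$
With probability at least $1-3\delta$, CDRL satisfies
$$\mathcal R(K)\le C\big(\gamma\sqrt K+\bar\Gamma\gamma^2\big)=\tilde O\big(d\sqrt K+\Gamma d^2\big).$$

The proof is in Appendix D. It treats each $x$ separately and uses finite dimensionality only to justify (3). It therefore also applies to kernel conditional exponential families [20], where
$$\mathbb P_\theta(dy\mid x)\propto e^{\langle\theta,\Psi(x,y)\rangle}q_x(dy)$$
and $\theta$ lies in the unit ball of a Hilbert space. In that case take any $\gamma\ge\max\{1,\log(1/\delta)\}$ that bounds $\log\det(I+\frac14\sum_{t\le T}z_tz_t^\top)$ over all sequences of contrasts. If $\|\Psi\|\le B$, Proposition 1(4) gives $\Gamma\le e^{4B}$, and this affects only the lower-order term.

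For a fixed family and fixed $d,H,K$, let $\mathcal R^\star$ be the supremum over instances of $\inf_{\text{algorithm}}\sup_{\theta_0\in\Theta}\mathbb E\,\mathcal R(K)$.

**Theorem 3 (Lower bound).** Fix any family and $d\ge C$.

(a) Suppose $\Gamma(\eta,\eta')\ge\Gamma_1\ge C$ and $H\ge5+1/D^2(\eta,\eta')$. Then $\mathcal R^\star\ge c\min\{K,\sqrt{\Gamma_1},e^{cd}\}$. If also $d\ge C\log^3(\Gamma_1d)$, then
$$\mathcal R^\star\ge c\min\Big\{K,\ \frac{\Gamma_1d^2}{\log^5(\Gamma_1d)}\Big\}.$$

(b) Suppose $\Gamma<\infty$, some pair in $\Omega$ has $D^2\ge1/100$, and $H\ge C\Gamma\log^3(2\Gamma)$. Then
$$\mathcal R^\star\ge\frac{c\min\{K/\sqrt\Gamma,\ d\sqrt K\}}{\log(2\Gamma d)}.$$

The hard instances use a fixed initial state. If $\|\eta\|\le B$ and $\mathrm{Cov}_{P_\eta}[\psi]\preceq\kappa I$ on $\Omega$, they have scale $\Lambda_0=\max\{1,9d\kappa B^2\}$.

The proof is in Appendix E. Call a family *nondegenerate* if some pair has $D^2\ge1/100$. Choose a pair with $\Gamma(\eta,\eta')\ge\Gamma/2$, and put $H_0=C\Gamma\log^3(2\Gamma)+1/D^2(\eta,\eta')$.

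**Corollary 1 (Minimax regret).** Fix a nondegenerate family with $\Gamma,\kappa,B<\infty$. Let $d\ge C\log^3(2\Gamma d)$, $H\ge H_0$ and $\Lambda\ge\Lambda_0$. Over instances of scale $\Lambda$, for every $K$,
$$\frac{c}{\log^5(2\Gamma d)}\ \le\ \frac{\mathcal R^\star}{\min\{K,\ d\sqrt K+\Gamma d^2\}}\ \le\ C\log^4(2\Gamma\Lambda T).$$

*Proof.* For the upper bound, use Theorem 2 with $\delta=1/(2K)$, together with $\mathcal R(K)\le K$. If $\Gamma$ is at most an absolute constant, Theorem 3(b) gives the lower bound. Otherwise, Theorem 3(a) with $\Gamma_1=\Gamma/2$ gives the term $\min\{K,\Gamma d^2\}$. This suffices when $K\le\Gamma d^2$. When $K>\Gamma d^2$, Theorem 3(b) also gives the term $d\sqrt K$. $\square$

## 5 Contrastive divergence vs. score matching and MLE

The table uses per-step rewards in $[0,1]$, so our bound is multiplied by $H$. Logarithms are omitted. A dagger marks further polynomial dependence on conditioning constants. In the fourth row, $d_E$ is a Hellinger eluder dimension and the log bracketing number is taken to be $\tilde O(d)$.

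| Algorithm | Regret | Estimator | Search over models |
|---|---|---|---|
| Exp-UCRL [1] | $d\sqrt{H^3T}$ † | MLE | yes |
| SMRL [2] | $d\sqrt{H^3T}$ † | score matching | yes |
| BEF-RLSVI [3] | $d^{3/2}H\sqrt T$ † | MLE | no |
| O-MBRL [5] | $\sqrt{d_EdHT}+Hd_Ed$ | MLE | yes |
| CDRL | $d\sqrt{HT}+\Gamma Hd^2$ | ridge regression on contrasts | no |

If the assumptions of [2] hold throughout $\Omega$, then in their notation $\Gamma\le2\kappa(B_\psi+B_c)/\alpha_1^2$ (Appendix B). Theorem 2 thus removes all polynomial dependence on these constants from the leading term. Score matching keeps one advantage: its estimation step needs no sampler.

Our lower bound concerns the class of all $d$-parameter instances with values at most $1$. Subclasses can be easier. For example, with known Gaussian noise and a fully unknown matrix $W$, the bound of [4] has better dimension dependence than $d=d_\phi d_\psi$.

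## 6 Conclusion

The worst-case cost of RL in an exponential family is governed by one comparison between Fisher information and Hellinger distance. A single contrastive algorithm attains this cost for every family covered by Corollary 1. Three questions remain.

- *Short horizons.* Theorem 2 holds for every $H$, but we prove that it is tight only for $H\ge H_0$.
- *Cheaper samples.* Lemma 1 also holds when $y'$ is obtained from $y$ by one step of a Markov chain that is reversible for the current model. When does this suffice for optimal regret?
- *Misspecification.* We have assumed that the true transitions lie in the model class.

## A Related work

Moving curvature constants out of the leading term began with logistic bandits [7]. It has been extended to one-parameter exponential families [8] and to multinomial logistic MDPs; see [6] and its references. These analyses use self-concordance and keep an inverse-curvature constant in a lower-order term. That constant can be arbitrarily larger than $\Gamma$. Wang et al. [5] obtain horizon-free bounds for general model classes, but their leading term contains a global eluder dimension. Such dimensions can be exponentially large for logistic models [9].

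Exponential lower bounds for logistic bandits appear in [10]. Rajaraman et al. [11] study the initial learning cost for general link functions on the unit ball with Gaussian noise. Our hard instances share the idea of hiding one good action. The new ingredient is Lemma 2, which finds such a problem inside every family with a large index.

Several of our tools have earlier sources.

- The exchange argument in Lemma 1 is that of conditional noise-contrastive estimation [13]. Rates for contrastive divergence with i.i.d. data, under regularity conditions, are in [14].
- Update (2) is an online Newton step [15], as used for generalized linear bandits in [16]. The clipping follows the uncertainty weights of [17].
- The exit is a soft version of the optimistic state in R-max [18].
- The counting recursion in Lemma 7 follows an idea from privacy auditing [19].
- Proposition 1(2) is closely related to the self-concordance result of [21].

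## B Properties of the index

For a pair $\eta,\eta'\in\Omega$ and $u\in[0,1]$, write
$$\Delta=\eta'-\eta,\qquad P_u=P_{\eta+u\Delta},\qquad v(u)=\|\Delta\|^2_{\eta+u\Delta},\qquad f=\log(p_1/p_0).$$
Here $p_u$ is the density of $P_u$, and $\mathbb E_u$ denotes expectation under $P_u$. The function $A(u)=Z(\eta+u\Delta)$ has $A''=v$. The triangle inequality for $D$ through $P_u$, combined with Definition 2, gives
$$D^2(\eta,\eta')\le\tfrac14\Gamma\,v(u)\qquad\text{for every }u\in[0,1].\tag{4}$$

Define the *clipped Fisher information*
$$F(\eta,\eta')=\mathbb E_{y,y'\sim P_\eta}\min\big\{1,\langle\Delta,\psi(y)-\psi(y')\rangle^2\big\}\le2\|\Delta\|_\eta^2 .$$
Moving $\eta'$ toward $\eta$ cannot increase $F$, and $D^2$ is continuous and at most $2$. So any pair can be *shortened*, without increasing $F$, to a pair with squared distance $\min\{D^2,1/100\}\ge D^2/200$.

The next lemma drives both regret bounds. It says that if $F$ is much smaller than $D^2$, then the segment has a long uninformative stretch, after which a rare event becomes much more likely.

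**Lemma 2.** Suppose $\omega=D^2(\eta,\eta')\in(0,1/100]$ and $F(\eta,\eta')\le\omega/G$, where $G\ge16$. Then there is a set $E$ of the form $\{\langle\Delta,\psi\rangle>t\}$ such that, for $0<u\le1/2$,
$$v(u)\le88u^{-2}G^{2u-1}\omega,\qquad P_u(E)\le84G^{u-1}\omega,\qquad \omega/16\le P_1(E)\le21\omega .$$

*Proof.* Let $\mu$ be a median of $f$ under $P_0$. Put $X=f-\mu$ and $E=\{X>1\}$. Since
$$\omega=\mathbb E_0(e^{f/2}-1)^2\ge\tfrac12(e^{\mu/2}-1)^2,$$
we have $|\mu|\le1/2$. Given $X$, an independent copy lies weakly on the other side of zero with probability at least $1/2$. Hence
$$P_0(E)\le\mathbb E_0\min\{1,X^2\}\le2\omega/G.\tag{5}$$

On $E$ we have $f>1/2$, so $(\sqrt{p_1}-\sqrt{p_0})^2\ge(1-e^{-1/4})^2p_1\ge p_1/21$. Thus $P_1(E)\le21\omega$.

Unit vectors $a,b$ satisfy $\|a-b\|\le2\|sa-b\|$ for every $s>0$. Apply this to $\sqrt{p_1},\sqrt{p_0}$ with $s=e^{-\mu/2}$. Off $E$ we have $(e^{X/2}-1)^2\le\min\{1,X^2\}$, and on $E$ this quantity is at most $e^X\le2e^f$. Therefore
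$$\omega\le4\,\mathbb E_0(e^{X/2}-1)^2\le8\omega/G+8P_1(E),$$
which gives $P_1(E)\ge\omega/16$.

Next, $\mathbb E_0[e^X;E]\le2P_1(E)\le42\omega$. By Hölder's inequality and (5),
$$\mathbb E_0[e^{uX};E]\le42G^{u-1}\omega\qquad(0\le u\le1).\tag{6}$$
Since $\mathbb E_0e^{uX}\ge1/2$, we have $dP_u/dP_0\le2e^{uX}$. With (6), this bounds $P_u(E)$.

Finally, let $0<u\le1/2$ and recall that $s^2\le e^s$ for $s\ge0$. The quantity $X^2e^{uX}$ is at most $u^{-2}\min\{1,X^2\}$ off $E$, and at most $u^{-2}e^{2uX}$ on $E$. By (5) and (6),
$$v(u)\le2\,\mathbb E_0X^2e^{uX}\le2u^{-2}\big(2\omega/G+42G^{2u-1}\omega\big)\le88u^{-2}G^{2u-1}\omega.\qquad\square$$

**Lemma 3.** For a sufficiently large absolute constant $C_0$, every pair satisfies $D^2(\eta,\eta')\le\bar\Gamma F(\eta,\eta')$, where $\bar\Gamma=C_0\Gamma\log^2(2\Gamma)$.

*Proof.* If a pair violates the inequality, its shortening satisfies the hypothesis of Lemma 2 with $G=\bar\Gamma/200$. Combine (4) with the bound on $v(u)$ at $u=1/\log G$. This gives $G\le22e^2\Gamma\log^2G$, which is false for all $\Gamma\ge1$ once $C_0$ is large enough. $\square$

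**Proof of Proposition 1.** We have $1-D^2/2=\exp\big(A(\tfrac12)-\tfrac12A(0)-\tfrac12A(1)\big)$, so Taylor's theorem gives
$$4D^2\le\max_{u\in[0,1]}v(u).\tag{7}$$
This proves item 1. In item 4, $dP_u/dP_0\le e^R$, so $v(u)\le e^Rv(0)$, and (7) applies again. For item 5, the pair $(-B,B)$ has $D^2\ge c$ and $v(0)\le4B^2e^{-B}$.

For items 2 and 3, let $X=\langle\Delta,\psi\rangle-\mathbb E_0\langle\Delta,\psi\rangle$. Under $P_0$, this variable is log-concave in item 2, because tilts and linear images preserve log-concavity. In item 3 it is a quadratic polynomial of a Gaussian vector. In both cases $\|X\|_{L^p}\le Cp\|X\|_{L^2}$ for $p\ge2$, by Borell's lemma and by Gaussian hypercontractivity respectively. If $v(0)\le c$, expanding the exponential gives
$$D^2\le \mathrm{KL}(P_0\|P_1)=\log\mathbb E_0e^X\le Cv(0).$$
If $v(0)>c$, then $D^2\le2\le2v(0)/c$. $\square$

**The assumptions of [2].** In the notation of [2], those assumptions provide a vector function $\xi(y)$ and a matrix function $\mathsf C(y)\succeq\alpha_1I$. Under $P_\eta$, the vector $\xi+\mathsf C\eta$ has mean zero and covariance at most $2(B_\psi+B_c)I$. Also $\mathrm{Cov}_{P_\eta}[\psi]\preceq\kappa I$. Suppose this holds for all $\eta\in\Omega$.

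Then $\langle\Delta,\xi+\mathsf C\eta\rangle$ has mean zero under $P_0$ and mean at most $-u\alpha_1\|\Delta\|^2$ under $P_u$. By Cauchy–Schwarz,
$$u^2\alpha_1^2\|\Delta\|^4\le2(B_\psi+B_c)\|\Delta\|^2\,\chi^2(P_u\|P_0).$$
As $u\to0$, $\chi^2(P_u\|P_0)/u^2\to v(0)$. Hence $v(0)\ge\alpha_1^2\|\Delta\|^2/(2B_\psi+2B_c)$, and (7) gives the bound stated in Section 5.

## C Proof of Theorem 1

Put $\Delta_k=\theta_0-\hat\theta_k$ and $\mathcal E_k=\{\|\Delta_k\|_{M_k}^2\le\beta\}$. Let $L_k=\sum_h|g_h|_k^2$, summed over episode $k$. The definition of an active step gives $L_k\le2$.

**Determinant bound.** For $N\succeq0$ we have $\det(I+N)\ge1+\mathrm{tr}\,N$. Hence
$$\log\det M_{k+1}-\log\det M_k\ge\log\Big(1+\frac{L_k}{4\beta}\Big)\ge\frac{L_k}{5\beta},$$
and so
$$\sum_{j\le k}L_j\le5\beta\log\det M_{k+1}.\tag{8}$$

**One step.** We may regard each simulated state as drawn together with the corresponding real one. Suppose $\mathcal E_k$ holds and step $h$ is active. Condition on the past, on $x_h$ and on $\{z_h,-z_h\}$. Let $\bar z$ be the member of this pair with $\langle\Delta_k,\bar z\rangle\ge0$, with ties broken by a fixed rule. Let $\bar g$ be its clipped version, so that $g_h=\sigma\bar g$. Define
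$$t=\mathbb E\sigma,\qquad u=\langle\Delta_k,\bar g\rangle,\qquad w=\bar g^\top M_k^{-1}S_{h-1},\qquad n=\|\bar g\|_{M_k^{-1}}^2=|\bar g|_k^2/\beta .$$

On $\mathcal E_k$ we have $|\langle\Delta_k,z\rangle|\le|z|_k$ for all $z$. Thus $0\le u\le1$, and Lemma 1 gives
$$\tanh(u/2)\le t\le\min\{1,|\bar z|_k\}=|\bar g|_k.$$
Since the step is active, $|w|\le|\bar g|_k/\beta$. It follows that
$$t\ge0.45u,\qquad t|w|\le n,\qquad w^2\le n.\tag{9}$$

Let $X_h=u^2/4+n+2\sigma(w-u)$. At inactive steps set $X_h=n=0$. By Hoeffding's lemma and (9),
$$
\begin{aligned}
8\log\mathbb E e^{X_h/8}&\le \tfrac14u^2+n+2t(w-u)+\tfrac14(w-u)^2\\
&\le\big(\tfrac14-0.9+\tfrac12\big)u^2+3.5n\ \le\ 4n .
\end{aligned}
$$
Consequently $\exp\big(\frac18\sum\mathbf 1_{\mathcal E_k}(X_h-4n)\big)$, summed over steps in chronological order, is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-\delta$ every partial sum $\sum\mathbf 1_{\mathcal E_k}(X_h-4n)$ is at most $8\log(1/\delta)$. Assume this event holds.

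**Induction.** Projection onto $\Theta$ does not increase the distance to $\theta_0$, and $M_{k+1}\succeq M_k$. Therefore
$$
\begin{aligned}
\|\Delta_{k+1}\|^2_{M_{k+1}}&\le\|\Delta_k\|_{M_{k+1}}^2-2\langle\Delta_k,S_H\rangle+\|S_H\|^2_{M_k^{-1}}\\
&=\|\Delta_k\|_{M_k}^2+\sum_hX_h .
\end{aligned}
$$
The event $\mathcal E_1$ holds because $\|\Delta_1\|^2\le4$. Suppose $\mathcal E_1,\dots,\mathcal E_k$ hold and $\log\det M_{k+1}\le\gamma$. Summing the last display and using (8),
$$\|\Delta_{k+1}\|^2_{M_{k+1}}\le4+\frac4\beta\sum_{j\le k}L_j+8\log\frac1\delta\le4+20\gamma+8\gamma\le\beta .$$
Since $\log\det M_k$ is nondecreasing, the first claim follows by induction.

**The choice (3).** Under every model, $\Phi(x)^\top\psi(y)$ has covariance at most $\Lambda I$. This covariance is the Jacobian of the mean, so the mean is $\Lambda$-Lipschitz on $\Theta$. Each contrast thus has $\mathbb E\|z\|^2\le2d\Lambda+4\Lambda^2\le6d\Lambda^2$. By Markov's inequality, $\mathrm{tr}\,M_{K+1}\le d(1+2\Lambda^2T/\delta)$ with probability at least $1-\delta$. The inequality $\det M\le(\mathrm{tr}\,M/d)^d$ finishes the proof. $\square$

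## D Regret guarantee proof

### D.1 Preliminary lemmas

Fix an episode $k$ in which $\mathcal E_k$ holds. Let $\mathbb E_k$ denote expectation given the history through the choice of $\pi^k$. At a given $x$, write $b=b_k(x)$ and $p=p_k(x)$. Write $PU$ and $\hat PU$ for the mean of $U(s')$ under $\theta_0$ and $\hat\theta_k$, and $\widehat{\mathrm{Var}}\,U$ for its variance under $\hat\theta_k$.

To avoid factors of $H$, we compare values through slightly curved transformations. For $v\in[0,4]$ let
$$\varphi_\pm(v)=v\pm\epsilon v(8-v).$$
Then $\varphi_+$ is concave with slope in $[1,2]$, and $\varphi_-$ is convex with slope in $[0,1]$. Also $\varphi_-(v)\le v\le\varphi_+(v)$ and $|\varphi_\pm(v)-v|\le16\epsilon$.

**Lemma 4.** For every $x$ and every $U:\mathcal S\to[0,4]$,
$$\hat P\varphi_+(U)\le\varphi_+(PU)+\lambda b,\qquad \hat P\varphi_-(U)\ge\varphi_-(PU)-\lambda b .$$

*Proof.* Use the notation of Appendix B with $\eta=\Phi(x)\hat\theta_k$ and $\eta'=\Phi(x)\theta_0$. On $\mathcal E_k$ we have $F\le b$, so $D^2\le\bar\Gamma b$ by Lemma 3. Decompose
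$$PU-\hat PU=\hat P\big[\min\{e^f,2\}(U-\hat PU)\big]+\hat P\big[(e^f-2)_+(U-\hat PU)\big].$$
The map $f\mapsto\min\{e^f,2\}$ is $2$-Lipschitz with range in $[0,2]$. Writing the variance with two independent copies gives $\widehat{\mathrm{Var}}\min\{e^f,2\}\le2F$. Also $(s-2)_+\le2(\sqrt s-1)^2$ for $s\ge0$, so $\hat P(e^f-2)_+\le2D^2$. Hence
$$|PU-\hat PU|\le\sqrt{2b\,\widehat{\mathrm{Var}}\,U}+8\bar\Gamma b .$$
Since $\varphi_\pm$ is quadratic, $\hat P\varphi_\pm(U)=\varphi_\pm(\hat PU)\mp\epsilon\,\widehat{\mathrm{Var}}\,U$. Both functions are $2$-Lipschitz, so both claims follow from
$$2|PU-\hat PU|-\epsilon\,\widehat{\mathrm{Var}}\,U\le(2/\epsilon+16\bar\Gamma)b\le\lambda b.\qquad\square$$

**Lemma 5.** Let $x_1,\dots,x_H$ be the real trajectory of episode $k$. Then
$$V_1^{\pi^\star}(s_1^k)-V_1^{\pi^k}(s_1^k)\le32\epsilon+3\lambda\,\mathbb E_k\min\Big\{1,\sum_hb_k(x_h)\Big\}.$$

*Proof.* Fix a policy $\pi$. Let $V_h$ be its true value, and let $\tilde V_h$ be its value in $\widetilde{\mathcal M}_k$. Let $U_h$ be its value under the true transitions, with the same exit probabilities but exit payment $3$. Both $U_h$ and $r+PU_{h+1}$ lie in $[0,4]$. We prove by backward induction that
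$$\varphi_-(V_h)\le\tilde V_h\le\varphi_+(U_h).\tag{10}$$

All three terms vanish at $h=H+1$. Since $(1-b)^\lambda(1+\lambda b)\le1$, we have $(1-p)\lambda b\le p$. Now use $\tilde V_h=2p+(1-p)(r+\hat P\tilde V_{h+1})$, the induction hypothesis and Lemma 4. For the lower bound,
$$
\begin{aligned}
\tilde V_h&\ge p+(1-p)\big(r+\varphi_-(PV_{h+1})\big)\\
&\ge p+(1-p)\varphi_-(V_h)\ \ge\ \varphi_-(V_h),
\end{aligned}
$$
because $\varphi_-'\le1$ and $\varphi_-(V_h)\le1$. For the upper bound,
$$
\begin{aligned}
\tilde V_h&\le3p+(1-p)\big(r+\varphi_+(PU_{h+1})\big)\\
&\le p\,\varphi_+(3)+(1-p)\varphi_+(r+PU_{h+1})\ \le\ \varphi_+(U_h),
\end{aligned}
$$
because $\varphi_+'\ge1$ and $\varphi_+$ is concave. This proves (10).

By (10) and the optimality of $\pi^k$, at the state $s_1^k$,
$$V_1^{\pi^\star}-16\epsilon\le\tilde V_1^{\pi^\star}\le\tilde V_1^{\pi^k}\le U_1^{\pi^k}+16\epsilon .$$
Rewards are nonnegative, so $U_1^{\pi^k}-V_1^{\pi^k}$ is at most three times the probability of an exit under the true transitions. That probability is
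$$\mathbb E_k\Big[1-\prod_h\big(1-b_k(x_h)\big)^\lambda\Big]\le\lambda\,\mathbb E_k\min\Big\{1,\sum_hb_k(x_h)\Big\}.\qquad\square$$

**Lemma 6.** $\mathbb E_k\min\{1,\sum_hb_k(x_h)\}\le8\,\mathbb E_kL_k$.

*Proof.* The function $\varrho(y,y')=\min\{1,|z_x(y,y')|_k\}$ is a pseudometric. For a real next state $y$ and independent simulated states $y',y''$,
$$b_k(x)=\mathbb E\varrho(y',y'')^2\le4\,\mathbb E\varrho(y,y')^2.$$
At an active step, $\varrho(y,y')=|g_h|_k$. So the sum of $b_k(x_h)$ over active steps has expectation at most $4\mathbb E_kL_k$.

If some step is inactive, then $L_k+|S_H|_k^2\ge1$. At an active step, $|S_h|_k^2-|S_{h-1}|_k^2=\beta(n+2\sigma w)$. By (9), its conditional mean is at most $3|g_h|_k^2$. Thus $\mathbb E_k|S_H|_k^2\le3\mathbb E_kL_k$, and some step is inactive with probability at most $4\mathbb E_kL_k$. Adding the two contributions proves the lemma. $\square$

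### D.2 Proof of Theorem 2

By Theorem 1, with probability at least $1-2\delta$, every $\mathcal E_k$ with $k\le K$ holds and $\log\det M_{K+1}\le\gamma$.

Since $L_k/2\in[0,1]$, we have $\mathbb E_ke^{-L_k/2}\le e^{-\mathbb E_kL_k/4}$. By Markov's inequality, outside a further event of probability $\delta$,
$$\sum_k\mathbb E_kL_k\le2\sum_kL_k+4\log(1/\delta)\le11\beta\gamma,$$
where the last step uses (8). Lemmas 5 and 6 now give
$$\mathcal R(K)\le32\epsilon K+264\lambda\beta\gamma\le C\big(\gamma\sqrt K+\bar\Gamma\gamma^2\big).\qquad\square$$

## E Lower bound proof

### E.1 A hard instance from a segment

**Lemma 7.** There is an absolute constant $C_1$ with the following property. Take a segment $(P_u)_{u\in[0,1]}$ as in Appendix B, a set $E=\{\langle\Delta,\psi\rangle>t\}$, a number $\tau\in(0,1/12]$ and an integer $n\in[H-1]$. Suppose that
$$nP_1(E)\le1,\qquad n\big(P_1(E)-P_{2\tau}(E)\big)\ge\rho,$$
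$$n\max_{u\in[\tau/2,\,3\tau]}v(u)\le\iota,\qquad n\,\mathrm{KL}(P_{2\tau}\|P_1)\le\iota'.$$
Let $\ell=\log\big(d(2+K\iota')\big)$. If
$$\tau^2d\ge C_1\ell\qquad\text{and}\qquad\tau^2d^2\ge C_1\ell K\iota,\tag{11}$$
then $\mathcal R^\star\ge\rho K/4$.

*Proof.* Let $Q=\lceil12/\tau\rceil$, $m=\lfloor d/Q\rfloor$, $\alpha=20\ell$ and $\zeta=e^{-\alpha/2}$. For large $C_1$, (11) gives $m\ge\tau d/26$, and hence
$$\alpha\le\tau m/2,\qquad \alpha K\iota\le m^2/2.\tag{12}$$

**Construction.** The actions are the words $a\in[Q]^m$. Let $\theta_a=m^{-1/2}(e_{a_1},\dots,e_{a_m})\in\mathbb R^{Qm}$, where the $e_i$ are the standard basis vectors of $\mathbb R^Q$. Let $\mathbf 1\in\mathbb R^{Qm}$ be the all-ones vector. Pad these vectors with zeros to length $d$, and let $\Theta$ be the convex hull of the $\theta_a$. Set
$$\Phi(h,s,a)=m^{-1/2}(\eta+\tau\Delta)\mathbf 1^\top+\mathbb 1\{h\le n\}(1-\tau)\Delta\theta_a^\top,$$
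$$r(h,s,a)=\tfrac12\,\mathbb 1\{s\in E,\ 2\le h\le n+1\}.$$
Every $\theta\in\Theta$ has $\langle\mathbf 1,\theta\rangle=\sqrt m$ and $\langle\theta_a,\theta\rangle\in[0,1]$, so all natural parameters lie on the segment. If $\Omega$ lies in the ball of radius $B$, then $\|\Phi\|\le B\sqrt Q+2B\le3B\sqrt d$. This gives the scale claimed in Theorem 3.

The true parameter is $\theta_w$ for a uniformly random word $w$. At a step $h\le n$, action $a$ produces a state with law $P_u$, where
$$u=\tau+(1-\tau)N/m,\qquad N=\#\{i:a_i=w_i\}.$$
The other steps reveal nothing about $w$. The probability $P_u(E)$ is nondecreasing in $u$, since its derivative is $\mathrm{Cov}_u(\mathbb 1_E,\langle\Delta,\psi\rangle)\ge0$. Hence all values are at most $\frac12+\frac12nP_1(E)\le1$, and playing $w$ is optimal.

There are $nK$ informative steps. Each one with $u\le2\tau$ contributes at least $\rho/(2n)$ to the expected regret. It therefore suffices to show that $u>2\tau$ has probability at most $1/2$ at every such step.

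**Step 1: a capped experiment.** Let $\mathbb P$ be the joint law of $w$ and the transcript. Let $\bar{\mathbb P}$ be the joint law when $u$ is replaced by $\min\{u,2\tau\}$ throughout, and let $\bar{\mathbb P}_w$ be its conditional law given $w$.

Suppose $w,w'$ differ in one letter. For any action, their capped parameters $u,u'$ lie in $[\tau,2\tau]$ and differ by at most $1/m$. By (12), $u+\alpha(u-u')\in[\tau/2,3\tau]$. Taylor's theorem gives
$$\log\mathbb E_u(p_u/p_{u'})^\alpha=A\big(u+\alpha(u-u')\big)-(1+\alpha)A(u)+\alpha A(u')\le\frac{\alpha^2\iota}{nm^2}.$$
Multiplying over steps, the $\alpha$-th moment of $d\bar{\mathbb P}_w/d\bar{\mathbb P}_{w'}$ under $\bar{\mathbb P}_w$ is at most $e^{\alpha^2K\iota/m^2}\le e^{\alpha/2}$. This ratio thus exceeds $e$ with probability at most $\zeta$. For every transcript event $\mathcal B$, we obtain
$$\bar{\mathbb P}_w(\mathcal B)\le e\,\bar{\mathbb P}_{w'}(\mathcal B)+\zeta.\tag{13}$$

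**Step 2: few letters are guessed.** Fix an informative step. Let $\Pi_j=\bar{\mathbb P}(N\ge j)$, and let $N_{-i}$ count the matches outside position $i$.

Condition on the letters of $w$ outside position $i$. Apply (13) to the event $\{a_i=l,\ N_{-i}\ge j-1\}$, with $w_i=l$ and $w_i'=l'$. Averaging over $l,l'\in[Q]$ and over the other letters gives
$$\bar{\mathbb P}(a_i=w_i,\ N_{-i}\ge j-1)\le\frac eQ\,\Pi_{j-1}+\zeta .$$
Summing over $i$,
$$j\Pi_j\le\bar{\mathbb E}[N;N\ge j]\le\frac{em}Q\,\Pi_{j-1}+m\zeta .$$
For $j\ge\tau m/2$, this implies $\Pi_j\le\frac12\Pi_{j-1}+m\zeta$. Iterating up to $j=\lfloor\tau m\rfloor+1$ and using (12),
$$\bar{\mathbb P}(N>\tau m)\le2^{-\tau m/2}+2m\zeta\le3d\zeta .$$

**Step 3: removing the cap.** The cap matters only when $u>2\tau$, which implies $N>\tau m$. The divergence $\mathrm{KL}(P_{2\tau}\|P_u)$ is nondecreasing for $u\ge2\tau$. By the chain rule,
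$$\mathrm{KL}(\bar{\mathbb P}\|\mathbb P)\le3d\zeta K\iota'\le3e^{-9\ell}\le1/8 .$$
By Pinsker's inequality, every informative step has $\mathbb P(u>2\tau)\le3d\zeta+1/4\le1/2$. $\square$

### E.2 Proof of Theorem 3(a)

The given pair has $F\le8D^2/\Gamma_1$. After shortening, it satisfies the hypothesis of Lemma 2 with $G=\Gamma_1/1600$. We may assume $G\ge e^{12}$.

Take $E$ from Lemma 2 and $n=\lfloor1/(21\omega)\rfloor$. Then $1/42\le n\omega\le1/21$ and $nP_1(E)\le1$. The assumption on $H$ gives $n\le H-1$. For $\tau\le1/12$, Lemma 2 gives $P_{2\tau}(E)\le84G^{-5/6}\omega\le\omega/32$. So we may take
$$\rho=1/1344,\qquad\iota=17\tau^{-2}G^{6\tau-1}.$$

To find $\iota'$, let $a(u)=-\log\mathbb E_0e^{uf}$. This function is concave, vanishes at $0$ and $1$, and has $a(1/2)=-\log(1-\omega/2)\le\omega$. For $0<u\le1/2$, concavity gives
$$\mathrm{KL}(P_u\|P_1)=a(u)+(1-u)a'(u)\le a(u)/u\le2\omega/u .$$
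So we may take $\iota'=1/\tau$.

Regret is nondecreasing in the number of episodes. We apply Lemma 7 to the first $\min\{K,K_1\}$ episodes in two ways, with a small absolute constant $c_1$.

- Take $\tau=1/12$ and $K_1=\lfloor\min\{\sqrt G,e^{c_1d}\}\rfloor$. Then $K_1\iota\le C$ and $\ell\le c_1d+\log(14d)$, so (11) holds for $d\ge C$.
- Take $\tau=1/\log G$ and $K_1=\lfloor c_1Gd^2/\log^5(Gd)\rfloor$. Then $\iota\le C\log^2(G)/G$ and $\ell\le C\log(Gd)$, so (11) holds for $d\ge C\log^3(Gd)$.

These choices give the two claims. $\square$

### E.3 Proof of Theorem 3(b)

Choose a pair with $D^2=\omega=1/100$, and let $R$ be the distribution at its midpoint. Put
$$X=f-\mathbb E_Rf,\qquad \sigma^2=\mathbb E_RX^2,\qquad J=\log(2\Gamma).$$
By (4), $\sigma^2\ge1/(25\Gamma)$. We have $\mathbb E_Re^{\pm f/2}=(1-\omega/2)^{-1}$, so Jensen's inequality gives $\mathbb E_Re^{\pm X/2}\le(1-\omega/2)^{-2}\le1.02$. In particular, $\sigma\le1$.

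**Choosing the reward set.** By these bounds, at least half of $\mathbb E_RX^2$ comes from the range $\sigma/2<|X|\le CJ$. This range is covered by at most $CJ$ dyadic intervals. After exchanging the endpoints if necessary, there is therefore a $t\in[\sigma/2,CJ]$ for which $E=\{X>t\}$ satisfies
$$R(E)\ge\frac{c\sigma^2}{Jt^2}.\tag{14}$$

**Choosing the segment.** Let $R_s\propto e^{sX}R$, which belongs to the family for $|s|\le1/2$. Let $0\le s\le c_2/J$, where $c_2$ is a small constant. Since $\mathbb E_Re^{sX}\ge1$, Hölder's inequality gives
$$\mathrm{Var}_{R_s}X\le\mathbb E_RX^2e^{sX}\le(\sigma^2)^{1-4s}\big(\mathbb E_RX^2e^{X/4}\big)^{4s}\le\sigma^2(C\Gamma)^{4s}\le2\sigma^2 .$$
It follows that $\mathbb E_{R_s}X\le2s\sigma^2\le t/2$, and hence
$$\frac{d}{ds}\log R_s(E)=\mathbb E_{R_s}[X\mid E]-\mathbb E_{R_s}X\ge t/2.\tag{15}$$
For a small constant $c_3$, let
$$\varepsilon=c_3\min\Big\{\frac1{J\sqrt\Gamma},\ \frac d{\sqrt{KJ\log d}}\Big\}.$$
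Then $\varepsilon\le1$ and $\varepsilon/t\le10\sqrt\Gamma\,\varepsilon\le c_2/J$.

**Applying Lemma 7.** Use the segment $P_u=R_{u\varepsilon/t}$, with $\tau=1/12$ and $n=\lfloor1/P_1(E)\rfloor$. Then $1/2\le nP_1(E)\le1$. By (14),
$$n\le CJt^2/\sigma^2\le C\Gamma J^3,$$
so the assumption on $H$ gives $n\le H-1$.

By (15), $P_{2\tau}(E)\le e^{-5\varepsilon/12}P_1(E)$, so we may take $\rho=\varepsilon/6$. On the whole segment, $v(u)\le2\sigma^2\varepsilon^2/t^2$, and $\mathrm{KL}(P_{2\tau}\|P_1)\le\frac12\max_uv(u)$. So we may take $\iota=\iota'=CJ\varepsilon^2$.

Now $K\iota\le Cc_3^2d^2/\log d$ and $\ell\le4\log d$. Thus (11) holds for small $c_3$ and $d\ge C$, and Lemma 7 gives
$$\mathcal R^\star\ge\frac{\varepsilon K}{24}\ge\frac{c\min\{K/\sqrt\Gamma,\ d\sqrt K\}}{\log(2\Gamma d)}.\qquad\square$$
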